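# Resonance and Quantitative Uniqueness of Kantorovich Potentials on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ford proved that quadratic-cost Kantorovich potentials for a measure on a grid of mesh $\varepsilon$ are unique up to an error $O(\varepsilon)$, and that this rate can be attained. We ask which regular transport problems attain it when both marginals are discretised. The answer is arithmetic.

Qualitatively, all discrete potentials lie uniformly within $o(\varepsilon)$ of the true one, unless the Jacobian of the Brenier map is in resonance with the two grids on a set of positive measure. For uniform measures on smooth, uniformly convex planar domains of equal area, the rate $\varepsilon$ occurs exactly when the Brenier map is affine with a rational matrix.

Quantitatively, we obtain rates $\varepsilon^{1+\beta}$ in every dimension, under a curvature condition or for almost every target lattice. In dimension one, the diameter of the set of potentials counts the lattice points on the graph of the map. For one explicit pair of analytic densities, finding the rate for a difference of two values of the potential is the Gauss circle problem.

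## 1. Introduction

For compactly supported probability measures $\rho,\mu$ on $\mathbb R^d$, the dual of the quadratic transport problem can be written as
$$
\min\Big\{\int\phi\,d\rho+\int\psi\,d\mu\ :\ \phi(x)+\psi(y)\ge\langle x,y\rangle\ \text{ on }\operatorname{spt}\rho\times\operatorname{spt}\mu\Big\}.\tag{1.1}
$$
Let $\Phi(\rho,\mu)$ be the set of optimal $\phi$. The Kantorovich potentials for the cost $|x-y|^2$ are the functions $|\cdot|^2-2\phi$. Ford [5] measures their non-uniqueness by
$$
\operatorname{diam}_{L^\infty}\Phi(\rho,\mu)=\sup_{\phi_0,\phi_1\in\Phi(\rho,\mu)}\ \inf_{l\in\mathbb R}\|\phi_0-\phi_1-l\|_{L^\infty(\rho)}.
$$
He bounds this by $C\varepsilon$ when $\operatorname{spt}\rho$ is a box intersected with $\varepsilon\mathbb Z^d$. A two-atom target depending on $\varepsilon$ shows that the exponent is sharp [5, Theorem 1.7 and Section 5.4].

In computations, one fixes two densities and puts both on grids. This suggests two questions.

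(I) For which fixed $\rho$ and $\mu$ is the diameter really of order $\varepsilon$?

(II) When it is not, how much smaller is it, and do the discrete potentials also converge faster than $\varepsilon$?

We work throughout under the following assumption.

**Assumption 1.1.** The sets $\Omega,\Omega'\subset\mathbb R^d$ are bounded, open and convex. The measures $\rho,\mu$ have positive continuous densities $f,g$ on $\overline\Omega,\overline{\Omega'}$. The Brenier map from $\rho$ to $\mu$ is $T=\nabla\phi$, where $\phi\in C^2(\mathbb R^d)$, and $A:=\nabla^2\phi$ satisfies $\kappa^{-1}\mathrm{Id}\le A\le\kappa\,\mathrm{Id}$ for some $\kappa$. The data are *smooth* if moreover $\phi$, $f$ and $\partial\Omega$ are $C^\infty$.

Smooth positive densities on smooth, uniformly convex domains give smooth data [4, 16], after extending $\phi$ outside $\overline\Omega$.

**Definition 1.2.** Let $L\subset\mathbb R^d$ be a lattice. A family of probability measures $(\rho_\varepsilon)$ is an *$L$-discretisation* of $\rho$ if:

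1. $\rho_\varepsilon$ is supported in a translate of $\varepsilon L$, called the grid, whose position may depend on $\varepsilon$;
2. $W_\infty(\rho_\varepsilon,\rho)\le K\varepsilon$ for a constant $K$;
3. $\rho_\varepsilon(\{x\})=(f(x)+o(1))\,\varepsilon^d\operatorname{covol}L$, uniformly for grid points in compact subsets of $\Omega$;
4. $\int\zeta\,d(\rho_\varepsilon-\rho)=o(\varepsilon)$ for every $\zeta\in C^1(\mathbb R^d)$.

The main example is the *pixel discretisation*. Fix a basis of $L$, and tile space by the corresponding parallelepipeds centred at the grid points. Let $[x]$ be the centre of the cell containing $x$, and put $\rho_\varepsilon=[\,\cdot\,]_\#\rho$. Condition 4 holds because $([x]-x)/\varepsilon$ tends weakly to zero.

From now on, $\rho_\varepsilon$ is an $L$-discretisation of $\rho$ and $\mu_\varepsilon$ is an $L'$-discretisation of $\mu$. Set
$$
\operatorname{diam}_\varepsilon=\operatorname{diam}_{L^\infty}\Phi(\rho_\varepsilon,\mu_\varepsilon),\qquad
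\operatorname{err}_\varepsilon=\sup_{\phi_\varepsilon\in\Phi(\rho_\varepsilon,\mu_\varepsilon)}\ \inf_{l}\|\phi_\varepsilon-\phi-l\|_{L^\infty(\rho_\varepsilon)}.
$$
We always have $\operatorname{diam}_\varepsilon\le2\operatorname{err}_\varepsilon\le C\varepsilon$, by Lemma 2.1 below.

### 1.1. Contributions to the qualitative question

Let $L^*$ denote the dual lattice. We call $x\in\Omega$ *resonant* if
$$
A(x)m\in L^*\quad\text{for some }m\in L'^*\setminus\{0\}.
$$
When $L=L'=\mathbb Z^d$, this means that the Jacobian of $T$ at $x$ sends a non-zero integer vector to an integer vector.

**Theorem 1.3.** *If the set of resonant points is Lebesgue null, then*
$$
\operatorname{err}_\varepsilon=o(\varepsilon)\qquad\text{and}\qquad\operatorname{diam}_\varepsilon=o(\varepsilon).
$$
*For any given $\rho,\mu,L$, the hypothesis holds with $L'=\theta L$ for all but countably many $\theta>0$.*

Thus the first-order error can always be removed by detuning the two meshes. In the opposite direction, we prove the following.

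**Theorem 1.4.** *Suppose that $T(x)=Ax+t$, that $L'+AL$ is a lattice, and that $f$ is Lipschitz. Then there is $c>0$ such that, for small $\varepsilon$:*

*(i) some pair of discretisations has $\operatorname{diam}_\varepsilon\ge c\varepsilon$;*

*(ii) for a suitable position of the grids, the pixel discretisations have $\operatorname{err}_\varepsilon\ge c\varepsilon$.*

If $f$ is constant, the pair in (i) differs from the pixel discretisations only within distance $O(\varepsilon)$ of $\partial\Omega'$. Together, the two theorems settle Question (I) for planar shapes.

**Theorem 1.5.** *Let $\rho,\mu$ be uniform on smooth, uniformly convex domains $\Omega,\Omega'\subset\mathbb R^2$ of equal area, and let $L=L'=\mathbb Z^2$. The following are equivalent.*

*(i) $\operatorname{diam}_\varepsilon=o(\varepsilon)$ for all discretisations.*

*(ii) $\operatorname{err}_\varepsilon=o(\varepsilon)$ for the pixel discretisations, for all positions of the grids.*

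*(iii) $\Omega'$ is not a translate of $A\Omega$ for any rational, symmetric, positive definite matrix $A$.*

### 1.2. Contributions to the quantitative question

The covering radius of a set $E\subset\mathbb R^d$ is $\sup_y\operatorname{dist}(y,E)$. For $M\ge1$, let $r_M(x)$ be the covering radius of
$$
\{b-A(x)a\ :\ b\in L',\ a\in L,\ |a|\le M\}.
$$
By Kronecker's theorem, $x$ is non-resonant exactly when the group $L'+A(x)L$ is dense, that is, when $r_M(x)\to0$ as $M\to\infty$.

**Theorem 1.6.** *For smooth data and pixel discretisations, there is $C$ such that for all small $\varepsilon$, all $M\ge1$ and all $\phi_\varepsilon\in\Phi(\rho_\varepsilon,\mu_\varepsilon)$,*
$$
\inf_l\|\phi_\varepsilon-\phi-l\|_{L^1(\rho_\varepsilon)}\le C\varepsilon\big(\|r_M\|_{L^1(\Omega)}+M\varepsilon^{1/4}\big).
$$

**Theorem 1.7.** *For smooth data and pixel discretisations, the bounds*
$$
\inf_l\|\phi_\varepsilon-\phi-l\|_{L^1(\rho_\varepsilon)}\le C\varepsilon^{1+\beta},\qquad
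\operatorname{diam}_\varepsilon\le2\operatorname{err}_\varepsilon\le C\varepsilon^{1+\beta/(d+1)}
$$
*hold in each of the following cases.*

*(i) The lattices are arbitrary, $\beta<1/(4d+4)$, and $\nabla^3\phi(x)[m,\cdot,\cdot]\ne0$ for all $x\in\overline\Omega$ and $m\in\mathbb R^d\setminus\{0\}$.*

*(ii) The data and $L$ are arbitrary, $\beta<1/8$, and the basis of $L'$ lies outside a Lebesgue null set depending on them.*

We do not expect these exponents to be optimal. In dimension one, the problem reduces to classical questions about lattice points.

**Theorem 1.8.** *Let $\Omega=(0,\lambda)$, and take both pixel discretisations on $\varepsilon(\mathbb Z+\frac12)$. Let $n(\varepsilon)$ be the number of points of $\varepsilon\mathbb Z^2$ on the graph of $T|_\Omega$.*

*(i) We have $\operatorname{diam}_\varepsilon=\frac12\varepsilon^2n(\varepsilon)$.*

*(ii) If $T\in C^2(\overline\Omega)$ and $T''$ does not vanish, then $\operatorname{err}_\varepsilon\le C\varepsilon^{4/3}$.*

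*(iii) Let $\rho$ be uniform on $(0,1/\sqrt2)$, let $T(x)=2x+\sqrt{1-x^2}$, and let $\mu=T_\#\rho$. Let $\Delta_\varepsilon$ be the increment of $\phi_\varepsilon-\phi$ from the first atom of $\rho_\varepsilon$ to the last. Then, for every choice of $\phi_\varepsilon$ and every $\delta>0$,*
$$
\Delta_\varepsilon=\frac{\varepsilon^2}{8}\Big(\#\{k\in\mathbb Z^2:|k|\le\varepsilon^{-1}\}-\pi\varepsilon^{-2}\Big)+O(\varepsilon^{2-\delta}).
$$

Consequently, the conjectured bound in the Gauss circle problem is equivalent to $\Delta_\varepsilon=O(\varepsilon^{3/2-\delta})$ for all $\delta>0$.

### 1.3. Translating the two grids together

Write $\phi_\varepsilon=\phi+\varepsilon p$. Let $j$ be the local average of $(T^{-1}(y)-x)/\varepsilon$ under a discrete optimal plan. Conservation of mass makes $j$ asymptotically orthogonal to all gradients. If the source had a density, we would have $y=\nabla\phi_\varepsilon(x)$. In the limit this would give $j=A^{-1}\nabla p$, and hence $\nabla p=0$. On a grid, however, $y$ is only one of many subgradients, and the two sides of this identity can differ by a quantity of order one.

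To recover the identity, we move each matched pair $(x,y)$ to $(x+\varepsilon a,y+\varepsilon b)$, where $a\in L$ and $b\in L'$. The constraint in (1.1) is an equality at the old pair and an inequality at the new one. Subtracting and averaging gives, in the limit,
$$
\langle\eta,A^{-1}\nabla p-j\rangle\le\tfrac12\langle A^{-1}\eta,\eta\rangle,\qquad\eta=b-Aa.\tag{1.2}
$$
So $\nabla p-Aj$ lies in the Voronoi cell of the group $L'+AL$ for the metric $A^{-1}$. At a non-resonant point the group is dense, and this cell is $\{0\}$.

### 1.4. Related works

The closest work is [5]. Its grid bound holds for every compactly supported target and needs no regularity of $T$, but it sees only the supports of the marginals. Example 5.2 shows that Theorem 1.3 cannot be proved from the supports alone.

Berman [3] proved a rate $\varepsilon^{1/2}$ for semi-discrete potentials in $H^1$. Li and Nochetto [11] proved the same rate for fully discrete plans. Under two-sided Hessian bounds, the stability estimates of Manole, Balakrishnan, Niles-Weed and Wasserman [12] give the rate $\varepsilon$ for plans. The first assertion of Lemma 2.1 is an instance of those estimates, and the rest of that lemma uses Stampacchia's truncation method [15]. Errors in the optimal cost on grids are studied in [8].

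When one marginal keeps a density, González-Sanz, Mordant and Sheng [7] show that potentials converge faster than maps. They test against a Neumann problem for the linearised Monge–Ampère operator, and we use the same duality in Section 4.1. In their setting the identity $y=\nabla\phi_\varepsilon(x)$ is available, so no arithmetic condition arises. We know of no earlier rate beyond first order for the potentials of the unregularised, fully discrete problem.

Cell problems for transport on a periodic graph appear in [6]. The contrast between Theorems 1.3 and 1.4 is analogous to one in Aubry–Mather theory, where the minimal average action is differentiable at totally irrational slopes and typically has corners at rational ones [13, 14]. The number theory we use is classical [2, 9, 10].

### 1.5. Open problems

**Open problem 1.** Suppose that $T$ is affine and that $L'+AL$ is neither dense nor discrete. Must $\operatorname{err}_\varepsilon$ be of order $\varepsilon$ for some position of the grids?

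This intermediate case cannot occur in Theorem 1.5, and we do not settle it in general.

**Open problem 2.** Under the curvature condition of Theorem 1.7(i), is $\operatorname{err}_\varepsilon=O(\varepsilon^{4/3})$ in every dimension?

### 1.6. Structure of the paper

- Section 2 gives a priori estimates and the translation inequality.
- Section 3 proves Theorems 1.3, 1.4 and 1.5.
- Section 4 proves Theorems 1.6 and 1.7.
- Section 5 proves Theorem 1.8 and gives examples.

## 2. Discrete Kantorovich potentials

### 2.1. Rescaling and the compatibility condition

Constants $c,C>0$ may depend on the data, the lattices and $K$. We always take $\varepsilon$ small. Put $\psi=\phi^*$ and $S=\nabla\psi=T^{-1}$. The function
$$
G(x,y)=\phi(x)+\psi(y)-\langle x,y\rangle
$$
lies between $c|S(y)-x|^2$ and $C|S(y)-x|^2$.

Fix an optimal pair $(\phi_\varepsilon,\psi_\varepsilon)$ for $(\rho_\varepsilon,\mu_\varepsilon)$, and let $(X_\varepsilon,Y_\varepsilon)$ be distributed as an optimal plan. By gluing, take $X\sim\rho$ and $Y\sim\mu$ within $K\varepsilon$ of $X_\varepsilon$ and $Y_\varepsilon$ respectively. For pixel discretisations, take them so that $[X]=X_\varepsilon$ and $[Y]=Y_\varepsilon$. Define
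$$
p=\frac{\phi_\varepsilon-\phi}{\varepsilon},\qquad q=\frac{\psi-\psi_\varepsilon}{\varepsilon},\qquad Z=\frac{S(Y_\varepsilon)-X_\varepsilon}{\varepsilon}.
$$
The functions $p,q$ are defined on atoms, and we extend them to be constant on the corresponding cells. Optimality of the pair and of the plan is equivalent to
$$
q(y)-p(x)\le G(x,y)/\varepsilon\ \text{ for all atoms }x,y,\quad\text{with equality at }(X_\varepsilon,Y_\varepsilon).\tag{2.1}
$$
For each atom $y$ of $\mu_\varepsilon$, the point $S(y)$ is within $C\varepsilon$ of an atom of $\rho_\varepsilon$. Hence
$$
c\varepsilon|Z|^2\le q(Y_\varepsilon)-p(X_\varepsilon)\le C\varepsilon|Z|^2,\qquad \min p\le q\le\max p+C\varepsilon.\tag{2.2}
$$
Moreover, $|\nabla G(X_\varepsilon,Y_\varepsilon)|\le C\varepsilon|Z|$ and $\nabla^2G$ is bounded. So for atoms $x,y$ within $O(\varepsilon)$ of $X_\varepsilon,Y_\varepsilon$, (2.1) gives
$$
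p(X_\varepsilon)-p(x)\le C\varepsilon(1+|Z|),\qquad q(y)-q(Y_\varepsilon)\le C\varepsilon(1+|Z|).\tag{2.3}
$$

### 2.2. First-order bounds

**Lemma 2.1.** *We have $\mathbb E|Z|^2\le C$. If $p$ is normalised to have median zero under $\rho_\varepsilon$, then*
$$
\|p\|_\infty\le C\qquad\text{and}\qquad\|p\|_\infty\le C\big(\|p\|_{L^1(\rho_\varepsilon)}^{1/(d+1)}+\varepsilon\big).\tag{2.4}
$$
*In particular, by (2.2), $\|q\|_\infty\le C$ and $\varepsilon|Z|\le C\sqrt\varepsilon$.*

*Proof.* For $x\in\Omega$, let $P(x)$ be the minimum of $p$ over the atoms within $K\varepsilon$ of $x$. Put $m(k)=\rho(P>k)$. Since $P(X)\le p(X_\varepsilon)$, we have
$$
m(k)\le\rho_\varepsilon(p>k),\qquad q(Y_\varepsilon)\ge P(X)+c\varepsilon|Z|^2.
$$
Take $Y'\sim\mu_\varepsilon$ with $|Y'-T(X)|\le K\varepsilon$. By (2.1), $q(Y')\le P(X)+C_0\varepsilon$. As $Y'$ and $Y_\varepsilon$ have the same law,
$$
c\varepsilon\,\mathbb E\big[|Z|^2\mathbf 1_{P(X)>k}\big]\le\mathbb E(q(Y')-k)_+-\mathbb E(P(X)-k)_+\le C_0\varepsilon\,m(k-C_0\varepsilon).\tag{2.5}
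$$
Letting $k\to-\infty$ proves the first assertion.

Now suppose $\varepsilon^d\le m(k)\le\frac12$. Set
$$
w=(P-k-C_0\varepsilon)_+,\qquad H(x)=\mathbf 1_{w(x)>0}\,\mathbb E\big[1+|Z|\ \big|\ X=x\big].
$$
By (2.5), $\int H\,d\rho\le Cm(k)$. By (2.3), for a.e. $x\in\Omega$ we have $w(x)-w(x')\le C\varepsilon H(x)$ for all $x'\in\Omega$ with $|x-x'|\le\varepsilon$. For $r\ge\varepsilon$ and $|h|\le r$, divide the segment $[x,x+h]$ into $\lceil r/\varepsilon\rceil$ equal parts. Convexity of $\Omega$ gives
$$
\int_{\Omega\cap(\Omega-h)}(w(x)-w(x+h))_+\,dx\le Cr\,m(k).\tag{2.6}
$$
Choose $r=C_1m(k)^{1/d}$, with $C_1\ge1$ so large that $\rho(B_r(x))\ge2m(k)$ for all $x\in\Omega$. Then $w$ vanishes on a subset of $B_r(x)\cap\Omega$ of volume at least $cr^d$. Averaging (2.6) over $h\in B_r$ yields $\int w\,d\rho\le Cm(k)^{1+1/d}$. By Markov's inequality and $\varepsilon\le m(k)^{1/d}$,
$$
m\big(k+Cm(k)^{1/d}\big)\le m(k)/2.
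$$

Starting from any $k$ with $m(k)\le\frac12$, iteration produces $k'\le k+Cm(k)^{1/d}$ with $m(k')<\varepsilon^d$. Every point of $\Omega$ is then within $C\varepsilon$ of an atom at which $p\le k'$. By (2.1) and (2.2),
$$
\max p\le\max q\le k'+C\varepsilon\le k+C\big(\rho_\varepsilon(p>k)^{1/d}+\varepsilon\big).
$$
Exchanging the marginals replaces $(p,q)$ by $(-q,-p)$. Also, $\mu_\varepsilon(q<-k)\le\rho_\varepsilon(p<-k)$ by (2.2). If $p$ has median zero, we therefore obtain
$$
\|p\|_\infty\le k+C\big(\rho_\varepsilon(|p|>k)^{1/d}+\varepsilon\big)\qquad\text{for all }k\ge0.
$$
Take $k=0$ and $k=\|p\|_{L^1(\rho_\varepsilon)}^{1/(d+1)}$. ∎

Write $\delta_ap(x)=(p(x+\varepsilon a)-p(x))/\varepsilon$ for $a\in L$, and define $\delta_bq$ likewise for $b\in L'$.

**Lemma 2.2.** *Let $a\in L$, and let $U^+$ be the $C\varepsilon|a|$-neighbourhood of a measurable set $U$. If every grid point in $U^+$ has mass at least $c\varepsilon^d$, then*
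$$
\int_U|\delta_ap|^2\,dx\le C|a|^2\,\mathbb E\big[(1+|Z|^2)\mathbf 1_{U^+}(X_\varepsilon)\big].
$$
*The same holds for $\delta_bq$, with $Y_\varepsilon$ in place of $X_\varepsilon$.*

*Proof.* Let $h(x)=\mathbb E[1+|Z|^2\mid X_\varepsilon=x]$. For a basis vector $e$ of $L$, apply (2.3) at both $x$ and $x+\varepsilon e$. This gives $|\delta_ep(x)|^2\le C(h(x)+h(x+\varepsilon e))$. Write $a$ as a sum of at most $C|a|$ signed basis vectors, apply Cauchy–Schwarz, and sum over cells. ∎

### 2.3. The translation inequality

Let $\omega$ be a modulus of continuity of $A$ on a large ball containing $\overline\Omega$.

**Lemma 2.3.** *Let $a\in L$ and $b\in L'$ satisfy $|a|,|b|\le CM$, where $1\le M\le1/\varepsilon$. Put $\eta(x)=b-A(x)a$. Whenever $X_\varepsilon+\varepsilon a$ and $Y_\varepsilon+\varepsilon b$ are atoms,*
$$
\delta_bq(Y_\varepsilon)-\delta_ap(X_\varepsilon)\le\langle\eta,Z\rangle+\tfrac12\langle A^{-1}\eta,\eta\rangle+CM(M+|Z|)\,\omega\big(C\varepsilon(M+|Z|)\big),\tag{2.7}
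$$
*where $A$ and $\eta$ are evaluated at $X_\varepsilon$.*

*Proof.* Write $(x,y)=(X_\varepsilon,Y_\varepsilon)$. By (2.1), the left side is at most $\varepsilon^{-2}$ times
$$
\begin{aligned}
G(x+\varepsilon a,y+\varepsilon b)-G(x,y)={}&\big[\phi(x+\varepsilon a)-\phi(x)-\varepsilon\langle a,T(x)\rangle\big]\\
&+\big[\psi(y+\varepsilon b)-\psi(y)-\varepsilon\langle b,S(y)\rangle\big]\\
&-\varepsilon^2\langle a,b\rangle+\varepsilon\langle a,T(x)-y\rangle+\varepsilon\langle b,S(y)-x\rangle.
\end{aligned}
$$
Here $y=T(x+\varepsilon Z)$ and $\nabla^2\psi=(A\circ S)^{-1}$. Up to the stated error, Taylor's formula turns the resulting bound into
$$
\tfrac12\langle Aa,a\rangle+\tfrac12\langle A^{-1}b,b\rangle-\langle a,b\rangle+\langle b-Aa,Z\rangle.
$$
This equals $\frac12\langle A^{-1}\eta,\eta\rangle+\langle\eta,Z\rangle$. ∎

## 3. Qualitative results

### 3.1. Proof of Theorem 1.3: The non-resonant case

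Take any sequence $\varepsilon\to0$ and any optimal potentials, with $p$ of median zero. It suffices to show that $\|p\|_\infty\to0$ along a subsequence.

*Step 1: compactness.* By Lemmas 2.1 and 2.2, the piecewise constant functions $p,q$ are bounded in $L^\infty$ and in $BV_{\rm loc}$. Along a subsequence, they converge to limits $p_0,q_0$ in $L^2_{\rm loc}(\Omega)$ and $L^2_{\rm loc}(\Omega')$. The bound of Lemma 2.2 does not depend on the compact subset. So $p_0\in H^1(\Omega)$ and $q_0\in H^1(\Omega')$, and
$$
\delta_ap\rightharpoonup\langle a,\nabla p_0\rangle,\qquad\delta_bq\rightharpoonup\langle b,\nabla q_0\rangle\qquad\text{in }L^2_{\rm loc}.
$$
For $\chi\in C_c(\Omega)$, (2.2) shows that
$$
\mathbb E\big[\chi(S(Y_\varepsilon))q(Y_\varepsilon)-\chi(X_\varepsilon)p(X_\varepsilon)\big]\to0.
$$
By condition 3 of Definition 1.2, it follows that $q_0\circ T=p_0$. Hence $(\nabla q_0)\circ T=A^{-1}\nabla p_0$.

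Passing to a further subsequence, $\mathbb E[Z\mid X=\cdot\,]$ converges weakly in $L^2(\rho)$ to some $j$. Then $\mathbb E\langle V(X_\varepsilon),Z\rangle\to\int\langle V,j\rangle\,d\rho$ for every continuous vector field $V$.

*Step 2: identification of $j$.* Fix $a\in L$, $b\in L'$ and $0\le\chi\in C_c(\Omega)$. Since $\varepsilon|Z|\le C\sqrt\varepsilon$, the shifted points in Lemma 2.3 are atoms whenever $\chi(X_\varepsilon)\ne0$ and $\varepsilon$ is small.

Multiply (2.7) by $\chi(X_\varepsilon)$ and take expectations. The error term tends to zero. In the term containing $\delta_bq$, Lemma 2.2 lets us replace $\chi(X_\varepsilon)$ by $\chi(S(Y_\varepsilon))$ at a cost $o(1)$. Using condition 3 again, we obtain
$$
\int\chi\,\langle A^{-1}b-a,\nabla p_0\rangle\,d\rho\le\int\chi\,\Big(\langle\eta,j\rangle+\tfrac12\langle A^{-1}\eta,\eta\rangle\Big)\,d\rho.
$$
There are countably many pairs $(a,b)$. So for a.e. $x$, inequality (1.2) holds for $p_0$ and all $\eta\in L'+A(x)L$. At a non-resonant point it extends by density to all $\eta\in\mathbb R^d$. Replacing $\eta$ by $s\eta$ and letting $s\downarrow0$ gives
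$$
j=A^{-1}\nabla p_0\quad\text{a.e.}
$$

*Step 3: conservation of mass.* For $\zeta\in C^\infty(\mathbb R^d)$, condition 4 and $S_\#\mu=\rho$ give
$$
\int\langle\nabla\zeta,j\rangle\,d\rho=\lim\frac1\varepsilon\,\mathbb E\big[\zeta(S(Y_\varepsilon))-\zeta(X_\varepsilon)\big]=0.
$$
By density we may take $\zeta=p_0$. Thus $\int\langle A^{-1}\nabla p_0,\nabla p_0\rangle\,d\rho=0$, and $p_0$ is constant. As $p$ is bounded, $\|p-p_0\|_{L^1(\rho_\varepsilon)}\to0$. A median minimises the $L^1$ distance to constants, so $\|p\|_{L^1(\rho_\varepsilon)}\to0$. Now (2.4) gives $\|p\|_\infty\to0$.

Finally, let $L'=\theta L$. Resonance at $x$ means that $A(x)m=\theta k$ for some non-zero $m,k\in L^*$. For fixed $(m,k)$, these sets of points $x$ are disjoint for distinct $\theta$. Only countably many of them can have positive measure. ∎

### 3.2. Proof of Theorem 1.4: The commensurate case

We may take $\phi$ quadratic on $\mathbb R^d$, since this changes its values at the atoms by $O(\varepsilon^2)$. Put $\Sigma=L'+AL$ and $|z|_*^2=\langle A^{-1}z,z\rangle$. Then $G(x,y)=\frac12|y-T(x)|_*^2$.

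*Step 1: a cell problem.* For $s\in\mathbb R^d$, let
$$
\alpha(s)=\min_\pi\int\tfrac12|z+s|_*^2\,d\pi(z),
$$
where $\pi$ ranges over the probability measures on $\Sigma$ whose images in the finite groups $\Sigma/L'$ and $\Sigma/AL$ are uniform. This is a finite transport problem between the two groups. The cost of a pair of cosets is the minimum of $\frac12|z+s|_*^2$ over their intersection, which is non-empty.

The function $\alpha$ is $\Sigma$-periodic. Locally it is the minimum of finitely many paraboloids $\frac12|s+\int z\,d\pi|_*^2+\text{const}$, with $\pi$ finitely supported. Fix a global minimiser $s$. Every paraboloid active at $s$ has its vertex there, so these paraboloids coincide. Hence there is a finitely supported $\pi$ with
$$
\int(z+s)\,d\pi=0\tag{3.1}
$$
which is optimal at $s+\sigma$ for all small $\sigma$, and
$$
\alpha(s+\sigma)=\alpha(s)+\tfrac12|\sigma|_*^2.\tag{3.2}
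$$
By duality, for each such $\sigma$ there are an $L'$-periodic function $P_\sigma$ and an $AL$-periodic function $Q_\sigma$ on $\Sigma$ such that
$$
Q_\sigma(z)-P_\sigma(z)\le\tfrac12|z+s+\sigma|_*^2,\quad\text{with equality on }\operatorname{spt}\pi.\tag{3.3}
$$

*Step 2: proof of (i).* Use the grids $\varepsilon L$ and $t+\varepsilon(s+L')$. For $x=\varepsilon a$ and $y=t+\varepsilon(s+b)$, put $z=b-Aa$, so that $y-T(x)=\varepsilon(z+s)$. The class of $z$ modulo $L'$ depends only on $x$, and its class modulo $AL$ depends only on $y$.

Let $\rho_\varepsilon$ be the pixel discretisation. Given $X_\varepsilon=\varepsilon a$, draw $z$ from $\pi$ conditioned on $-Aa+L'$, and set $Y_\varepsilon=T(X_\varepsilon)+\varepsilon(z+s)$. Let $\mu_\varepsilon$ be the law of $Y_\varepsilon$. Conditions 1 and 2 are clear. For grid points $y\in\Omega'$ at distance at least $C\varepsilon$ from the boundary,
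$$
\mu_\varepsilon(\{y\})=[\Sigma:L']\sum_{z\in b+AL}\pi(z)\,\rho_\varepsilon(\{\varepsilon A^{-1}(b-z)\})=(g(y)+O(\varepsilon))\,\varepsilon^d\operatorname{covol}L'.\tag{3.4}
$$
Here we used $\pi(b+AL)=1/[\Sigma:AL]$ and $f=(g\circ T)\det A$. The error vanishes if $f$ is constant. This proves condition 3. Condition 4 holds because $\mathbb E[z+s\mid a]$ is periodic in $a$ and, by (3.1), has mean zero.

By (3.3), the functions
$$
p_\sigma(x)=\varepsilon P_\sigma(z)-\langle A^{-1}\sigma,T(x)\rangle,\qquad
q_\sigma(y)=\varepsilon Q_\sigma(z)-\langle A^{-1}\sigma,y\rangle-\tfrac\varepsilon2|\sigma|_*^2
$$
satisfy (2.1). So $\phi+\varepsilon p_\sigma\in\Phi(\rho_\varepsilon,\mu_\varepsilon)$ for every small $\sigma$. For a fixed small $\sigma\neq0$, the potentials with parameters $\sigma$ and $0$ differ by $-\varepsilon\langle\sigma,x\rangle+O(\varepsilon^2)$, up to a constant. Hence $\operatorname{diam}_\varepsilon\ge c\varepsilon$.

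*Step 3: proof of (ii).* Fix a small $\sigma\ne0$ and shift the target grid by $\varepsilon\sigma$. Now let both marginals be pixel discretisations, and let $p,q,(X_\varepsilon,Y_\varepsilon)$ be optimal for them. Write
$$
W=(Y_\varepsilon-T(X_\varepsilon))/\varepsilon=z+s+\sigma,\qquad z\in\Sigma.
$$
Condition 4 gives $\mathbb EW\to0$. By condition 3, the classes of $z$ modulo $L'$ and modulo $AL$ are asymptotically uniform. Applying (3.3) with $2\sigma$ therefore gives $\mathbb E\frac12|W+\sigma|_*^2\ge\alpha(s+2\sigma)-o(1)$. By (3.2),
$$
\mathbb E\tfrac12|W|_*^2\ge\alpha(s)+\tfrac32|\sigma|_*^2-o(1).\tag{3.5}
$$

Next take the plan of Step 2, shift its targets by $\varepsilon\sigma$, and discard the pairs whose target is not an atom of $\mu_\varepsilon$. By (3.4), its marginals are within $C\varepsilon$ of $\rho_\varepsilon$ and $\mu_\varepsilon$ in total variation. Integrating (2.1) against this measure gives
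$$
\mathbb E\tfrac12|W|_*^2=\frac1\varepsilon\Big(\int q\,d\mu_\varepsilon-\int p\,d\rho_\varepsilon\Big)\le\alpha(s)+\tfrac12|\sigma|_*^2+o(1)+C(\|p\|_\infty+\|q\|_\infty).
$$
Comparing with (3.5) and using (2.2), we get $\|p\|_\infty\ge c|\sigma|_*^2$ for every choice of the additive constant. ∎

### 3.3. Proof of Theorem 1.5: Planar domains

If (iii) fails, the Brenier map is affine with a rational matrix. Theorem 1.4 then shows that (i) and (ii) fail.

Conversely, suppose that (i) or (ii) fails. By Theorem 1.3, there are $m,k\in\mathbb Z^2$ with $m\ne0$ such that $A(x)m=k$ on a set of positive measure. The function $\phi$ is a smooth solution of the analytic elliptic equation $\det\nabla^2\phi=1$, so it is real analytic in $\Omega$. Hence $Am=k$ throughout $\Omega$.

Let $m^\perp$ be the rotation of $m$ by a right angle. Then $\langle Am,m\rangle>0$ and $\langle Am,m^\perp\rangle$ are constant integers. The identity
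$$
\langle Am,m\rangle\langle Am^\perp,m^\perp\rangle-\langle Am,m^\perp\rangle^2=|m|^4
$$
shows that $\langle Am^\perp,m^\perp\rangle$ is a rational constant. Thus $A$ is constant and rational on $\Omega$, and (iii) fails. ∎

## 4. Quantitative results

### 4.1. Proof of Theorem 1.6: The Diophantine bound

Put $\ell=\varepsilon^{1/4}$. By Lemma 2.1 we may assume $M\ell\le1$. Normalise so that $\int p\,d\rho=0$, which keeps $p$ and $q$ bounded. For pixel discretisations, $p(X)=p(X_\varepsilon)$ and $q(Y)=q(Y_\varepsilon)$. Moreover,
$$
|S(Y)-X|\le C\varepsilon(1+|Z|)\le C\ell^2.\tag{4.1}
$$
Define a measure $\nu$, and a linear functional $\mathcal L$ on vector fields, by
$$
\nu(E)=\mathbb E\big[(1+|Z|^2)\mathbf 1_E(X)\big],\qquad
\mathcal L(V)=-\int_\Omega p\,\operatorname{div}(fA^{-1}V)\,dx-\mathbb E\langle V(X),Z\rangle.
$$
Then $\nu\ge\rho$ and $\nu(\Omega)\le C$. The functional $\mathcal L$ is a weak form of $A^{-1}\nabla p-j$.

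Call a function or vector field *$\ell$-regular* if its derivatives of order $k$ are bounded by $C\ell^{-k}$ for $k=0,1,2$. Below, $B$ is a ball of radius $\ell$ whose concentric double $2B$ lies in $\Omega$.

*Step 1: one translation.* Let $\chi\ge0$ be $\ell$-regular and supported in $B$. Let $|a|,|b|\le CM$ and $\eta=b-Aa$. We claim that
$$
\mathcal L(\chi\eta)\le C|B|\sup_B|\eta|^2+CM^2\ell^2\nu(2B).\tag{4.2}
$$
Write $\approx$ for equality up to $CM^2\ell^2\nu(2B)$, and note that $\varepsilon\ell^{-2}=\ell^2$.

By (4.1) and $\varepsilon M\le\ell^3$, Lemma 2.3 applies whenever $\chi(X)\ne0$. Evaluate $A$ and $\eta$ at $X$ instead of $X_\varepsilon$. The total error in (2.7) is then at most $C\varepsilon M^3(1+|Z|^2)\le CM^2\ell^2(1+|Z|^2)$. So it suffices to show that
$$
\mathbb E\big[\chi(X)(\delta_bq(Y)-\delta_ap(X))\big]\approx-\int p\,\operatorname{div}(\chi fA^{-1}\eta)\,dx.\tag{4.3}
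$$

Moving the difference quotient onto $\chi f$ and using Taylor's formula gives
$$
\mathbb E[\chi(X)\delta_ap(X)]\approx-\int p\,\operatorname{div}(\chi fa)\,dx.
$$

For the other term, we have $|\chi(X)-\chi(S(Y))|\le C\varepsilon\ell^{-1}(1+|Z|)$. By (4.1), this difference vanishes unless both $X$ and $S(Y)$ lie in $\frac32B$. Lemma 2.2 and (4.1) give
$$
\int_{T(\frac32B)}|\delta_bq|^2\,dy\le CM^2\nu(2B).
$$
By Cauchy–Schwarz, and then by moving the difference quotient as before,
$$
\mathbb E[\chi(X)\delta_bq(Y)]\approx\mathbb E[\chi(S(Y))\delta_bq(Y)]\approx-\int q\,\operatorname{div}\big((\chi\circ S)\,g\,b\big)\,dy.
$$
Let $F=f^{-1}\operatorname{div}(\chi fA^{-1}b)$. Testing against smooth functions and using $T_\#\rho=\mu$ shows that $\operatorname{div}((\chi\circ S)gb)=g\,F\circ S$. Also, $|F|\le CM\ell^{-1}$ and $|\nabla F|\le CM\ell^{-2}$. By (2.2) and (4.1), the last expression above is therefore
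$$
-\mathbb E[q(Y)F(S(Y))]\approx-\mathbb E[p(X)F(X)]=-\int p\,\operatorname{div}(\chi fA^{-1}b)\,dx.
$$
Since $A^{-1}b-a=A^{-1}\eta$, this proves (4.3), and hence (4.2).

*Step 2: a frame of short vectors.* Let $V$ be $\ell$-regular and supported in $\frac12B$. We claim that
$$
\mathcal L(V)\le C\int_Br_M\,dx+CM\ell\,\nu(2B).\tag{4.4}
$$
Let $x_B$ be the centre of $B$, and let $e_1,\dots,e_d$ be the standard basis. Put $\tau=C_2(r_M(x_B)+M\ell)$, so that $\tau\le C$. Choose $a_i\in L$ and $b_i\in L'$, with $|a_i|\le M$, such that $\eta_i=b_i-Aa_i$ satisfies
$$
|\eta_i(x_B)-\tau e_i|\le r_M(x_B).
$$
Then $|b_i|\le CM$. If $C_2$ is large, $|\eta_i/\tau-e_i|\le1/(2d)$ on $B$. The first and second derivatives of $\eta_i/\tau$ are bounded by $CM/\tau\le C/\ell$. Hence
$$
V=\tau^{-1}\sum_ic_i\eta_i,
$$
where the $c_i$ are $\ell$-regular and supported in $\frac12B$.

Choose an $\ell$-regular $\chi$ supported in $B$ with $\chi\ge|c_i|$ for all $i$. Apply (4.2) to $(a_i,b_i)$ with weight $\chi+c_i$, and to $(-a_i,-b_i)$ with weight $\chi$. Adding the results gives
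$$
\mathcal L(V)\le C\tau|B|+C\tau^{-1}M^2\ell^2\nu(2B).
$$
The function $r_M$ is $CM$-Lipschitz and $\tau\ge M\ell$, so (4.4) follows.

*Step 3: duality.* Let $w_0$ be the mollification, at scale $\ell$, of the function equal to $\operatorname{sign}p$ on $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2\ell\}$ and to zero elsewhere. The function $p$ is bounded. By Lemma 2.2, its total variation on the part of $\Omega$ at distance more than $\ell/2$ from the boundary is at most $C$. Therefore, with $w=w_0-f\int w_0$,
$$
\int_\Omega|p|\,dx\le\int_\Omega pw_0\,dx+C\ell=\int_\Omega pw\,dx+C\ell.\tag{4.5}
$$
The function $w$ is $\ell$-regular and has integral zero. Let $\zeta$ be the mean-zero solution of
$$
-\operatorname{div}(fA^{-1}\nabla\zeta)=w\ \text{ in }\Omega,\qquad\langle A^{-1}\nabla\zeta,\mathbf n\rangle=0\ \text{ on }\partial\Omega.
$$
The $W^{2,s}$ and Schauder estimates [1] give $\|\zeta\|_{C^{1,1/2}}\le C\|w\|_\infty$ and $\|\zeta\|_{C^{k+2,1/2}}\le C\|w\|_{C^{k,1/2}}$. So $V=\nabla\zeta$ is $\ell$-regular and bounded in $C^{0,1/2}(\overline\Omega)$. By definition,
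$$
\int_\Omega pw\,dx=\mathcal L(V)+\mathbb E\langle V(X),Z\rangle.\tag{4.6}
$$

Let $\chi_0$ be an $\ell$-regular function of the distance to $\partial\Omega$, equal to $0$ at distance below $4\ell$ and to $1$ at distance above $5\ell$. Decompose $\chi_0V$ by a partition of unity subordinate to balls $\frac12B$, chosen so that the balls $2B$ have bounded overlap. Summing (4.4) gives
$$
\mathcal L(\chi_0V)\le C\big(\|r_M\|_{L^1(\Omega)}+M\ell\big).
$$
The remaining part is
$$
\mathcal L((1-\chi_0)V)=\int p(1-\chi_0)w\,dx+\int pf\,\langle\nabla\chi_0,A^{-1}V\rangle\,dx-\mathbb E\big[(1-\chi_0(X))\langle V(X),Z\rangle\big].
$$
The boundary layer has volume $O(\ell)$. So the first term is $O(\ell)$, and the third is $O(\ell^{1/2})$ by Cauchy–Schwarz. The second is also $O(\ell^{1/2})$, because $\nabla\chi_0$ points in the normal direction and the normal component of $A^{-1}V$ is $O(\ell^{1/2})$ in the layer.

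For the last term of (4.6), extend $\zeta$ to $\mathbb R^d$ with $\|\zeta\|_{C^1}\le C$ and $\|\zeta\|_{C^2}\le C/\ell$. Then
$$
\mathbb E\langle V(X),Z\rangle=\frac1\varepsilon\Big(\int\zeta\circ S\,d(\mu_\varepsilon-\mu)-\int\zeta\,d(\rho_\varepsilon-\rho)\Big)+O(\varepsilon/\ell).
$$
Both integrals are $O(\varepsilon^2/\ell)$. Indeed, $[x]-x$ has mean zero on each full cell, the densities are Lipschitz, and the boundary cells have total mass $O(\varepsilon)$.

Combining these estimates with (4.5) and (4.6), we find
$$
\|p\|_{L^1(\rho_\varepsilon)}\le C\big(\|r_M\|_{L^1(\Omega)}+M\ell+\ell^{1/2}\big).
$$
The set defining $r_M$ has at most $CM^d$ points modulo $L'$, so $r_M\ge c/M$. Since $\ell^{1/2}\le M^{-1}+M\ell$, the last term is absorbed by the other two. ∎

### 4.2. Proof of Theorem 1.7: Power rates

We use the transference theorem [2]: for a lattice in $\mathbb R^n$, the covering radius times the length of a shortest non-zero dual vector is at most $n/2$.

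Suppose $r_M(x)>\tau$. Then the lattice
$$
\{(a/M,\,(b-A(x)a)/\tau):a\in L,\ b\in L'\}\subset\mathbb R^{2d}
$$
has covering radius greater than $1$. Its dual consists of the vectors $(M(A(x)m-k),\,\tau m)$ with $m\in L'^*$ and $k\in L^*$. When $M$ is large in terms of $L$, a non-zero dual vector of length at most $d$ must have $m\ne0$. Hence there is $m\in L'^*\setminus\{0\}$ with
$$
|m|\le d/\tau,\qquad\operatorname{dist}(A(x)m,L^*)\le d/M.\tag{4.7}
$$

*Case (i).* By compactness, $\Omega$ is covered by finitely many cubes with the following property. For each cube and each $m\ne0$, there are a basis vector $a$ of $L$ and a coordinate direction $e$ such that
$$
c|m|\le|\partial_e\langle A(x)m,a\rangle|\le C|m|\quad\text{on the cube.}
$$
The second condition in (4.7) puts $\langle A(x)m,a\rangle$ within $C/M$ of an integer. On each segment of the cube in direction $e$, this happens on at most $C|m|$ intervals, each of length at most $C/(M|m|)$.

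So each $m$ accounts for a set of volume at most $C/M$, and
$$
|\{r_M>\tau\}|\le C\tau^{-d}/M.
$$
Since $r_M$ is bounded, integrating in $\tau$ gives $\|r_M\|_{L^1}\le CM^{-1/d}\log M$. Apply Theorem 1.6 with $M=\varepsilon^{-d/(4d+4)}$.

*Case (ii).* Write $L'^*=N\mathbb Z^d$, and let $N$ range over a compact subset of $GL_d(\mathbb R)$ with Lebesgue measure. Fix $x\in\Omega$ and $n\in\mathbb Z^d\setminus\{0\}$. The image of this measure under $N\mapsto A(x)Nn$ has density at most $C|n|^{-d}$ and is supported in a ball of radius $C|n|$. So the second condition in (4.7) holds with $m=Nn$ on a set of matrices of measure at most $CM^{-d}$.

Summing over $n$ and using Fubini's theorem gives
$$
\int|\{r_M>\tau\}|\,dN\le C(\tau M)^{-d},\qquad\text{and so}\qquad\int\|r_M\|_{L^1}\,dN\le CM^{-1}\log M.
$$
Apply the Borel–Cantelli lemma along dyadic $M$, and recall that $r_M$ decreases in $M$. For a.e. $N$, we get $\|r_M\|_{L^1}=O(M^{-1+\delta})$ for every $\delta>0$. Apply Theorem 1.6 with $M=\varepsilon^{-1/8}$.

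In both cases, the uniform bound follows from (2.4). ∎

## 5. Dimension one

### 5.1. Proof of Theorem 1.8: Counting lattice points

The law of $([X],[T(X)])$ has monotone support, so it is an optimal plan. For each integer $i$ with $0<\varepsilon i<\lambda$, consider the consecutive atoms $x_i^\pm=\varepsilon(i\pm\frac12)$, and put $t_i=T(\varepsilon i)/\varepsilon$. The largest target of $x_i^-$ and the smallest target of $x_i^+$ are
$$
y_i^-=\varepsilon(\lceil t_i\rceil-\tfrac12),\qquad y_i^+=\varepsilon(\lfloor t_i\rfloor+\tfrac12).
$$
A function $\phi_\varepsilon$ belongs to $\Phi(\rho_\varepsilon,\mu_\varepsilon)$ if and only if
$$
\varepsilon y_i^-\le\phi_\varepsilon(x_i^+)-\phi_\varepsilon(x_i^-)\le\varepsilon y_i^+\quad\text{for all }i.\tag{5.1}
$$
Necessity is the subgradient inequality. Conversely, (5.1) makes the piecewise affine interpolant convex, with every target of an atom as a subgradient at that atom.

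The interval in (5.1) has length $\varepsilon^2$ if $t_i\in\mathbb Z$, and is a single point otherwise. So the largest possible oscillation of a difference of two potentials is $\varepsilon^2n(\varepsilon)$. This proves (i).

Let $\operatorname{saw}(t)=t-\lfloor t\rfloor-\frac12$, so that $y_i^+=T(\varepsilon i)-\varepsilon\operatorname{saw}(t_i)$. For $T\in C^2(\overline\Omega)$, summing (5.1) and using the midpoint rule gives
$$
(\phi_\varepsilon-\phi)(x_k^+)-(\phi_\varepsilon-\phi)(x_1^-)=-\varepsilon^2\sum_{i=1}^k\operatorname{saw}(t_i)+O\big(\varepsilon^2(1+n(\varepsilon))\big).\tag{5.2}
$$

For (ii), we use two classical bounds. Van der Corput's theorem [10] states that
$$
\sum_{i\le k}\operatorname{saw}(F(i))=O(k\varepsilon^{1/3}+\varepsilon^{-1/2})\qquad\text{if }|F''|\asymp\varepsilon\text{ on }[1,k].
$$
Jarník's theorem [9] states that a strictly convex arc of length $R\ge1$ contains $O(R^{2/3})$ lattice points. Apply both to $F(t)=T(\varepsilon t)/\varepsilon$. The right side of (5.2) is then $O(\varepsilon^{4/3})$.

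For (iii), put $R=1/\varepsilon$, so that $t_i=2i+\sqrt{R^2-i^2}$. The divisor bound gives $n(\varepsilon)=O(R^\delta)$. The result now follows from (5.2) and the classical formula [10]
$$
\#\{k\in\mathbb Z^2:|k|\le R\}-\pi R^2=-8\sum_{0<i\le R/\sqrt2}\operatorname{saw}\big(\sqrt{R^2-i^2}\big)+O(1).\qquad∎
$$

### 5.2. Examples: Intermediate exponents, the role of the weights

**Example 5.1.** Let $\rho$ be uniform on $(0,1)$, and let $\mu=T_\#\rho$.

If $T(x)=ax/b$ with $a,b$ coprime positive integers, Theorem 1.8(i) gives $\operatorname{diam}_\varepsilon\sim\varepsilon/(2b)$. Here $r_M=1/(2b)$ for $M\ge b$, so the diameter is asymptotic to $\varepsilon\|r_M\|_{L^1}$.

If $T(x)=x+x^k$ with $k\ge2$ an integer, and $\varepsilon=n^{-k}$, then $t_i\in\mathbb Z$ exactly when $n^{k-1}$ divides $i$. Hence
$$
\operatorname{diam}_\varepsilon=\tfrac12\big(\varepsilon^{2-1/k}-\varepsilon^2\big).
$$

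Sums of one-dimensional potentials are optimal for product measures, so these lower bounds carry over to every dimension. In particular, the case $k=2$ shows that the curvature condition cannot give a uniform rate better than $\varepsilon^{3/2}$.

**Example 5.2.** Let $\rho$ be uniform on $(0,1)$, and let $T(x)=\theta x$ with $\theta\in(0,1)$ irrational. No point is resonant. Keep the pixel discretisation $\rho_\varepsilon$, but let $\mu_\varepsilon$ be its image under $x\mapsto[T(x)]$.

Up to an endpoint, $\mu_\varepsilon$ has the same support as the pixel discretisation of $\mu$, but it violates condition 3. Each change of target between consecutive atoms now leaves an interval of length $\varepsilon^2$ for the increment of $\phi_\varepsilon$. Therefore $\operatorname{diam}_\varepsilon\sim\theta\varepsilon/2$. The gain in Theorem 1.3 thus depends on the weights as well as the supports.

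## References

[1] S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, *Comm. Pure Appl. Math.* 12 (1959).

[2] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).

[3] R. J. Berman, Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport, *Found. Comput. Math.* 21 (2021).

[4] L. A. Caffarelli, Boundary regularity of maps with convex potentials II, *Ann. of Math.* 144 (1996).

[5] W. Ford, Quantitative uniqueness of Kantorovich potentials, arXiv:2603.29595.

[6] P. Gladbach, E. Kopfer, J. Maas, L. Portinale, Homogenisation of dynamical optimal transport on periodic graphs, arXiv:2110.15321.

[7] A. González-Sanz, G. Mordant, S. Sheng, Empirical optimal transport potentials: fast rates and a functional central limit theorem, arXiv:2608.00649.

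[8] P. M. Jacobs, J. M. Phillips, Optimizing computational-statistical runtime for Wasserstein distance estimation, arXiv:2605.20122.

[9] V. Jarník, Über die Gitterpunkte auf konvexen Kurven, *Math. Z.* 24 (1926).

[10] E. Krätzel, *Lattice Points*, Kluwer, 1988.

[11] W. Li, R. H. Nochetto, Quantitative stability and error estimates for optimal transport plans, *IMA J. Numer. Anal.* 41 (2021).

[12] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman, Plugin estimation of smooth optimal transport maps, *Ann. Statist.* 52 (2024).

[13] J. N. Mather, Differentiability of the minimal average action as a function of the rotation number, *Bol. Soc. Brasil. Mat.* 21 (1990).

[14] W. M. Senn, Differentiability properties of the minimal average action, *Calc. Var. Partial Differential Equations* 3 (1995).

[15] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, *Ann. Inst. Fourier* 15 (1965).

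[16] J. Urbas, On the second boundary value problem for equations of Monge–Ampère type, *J. Reine Angew. Math.* 487 (1997).
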